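# The Price of Intersectional Fairness in Online Ad Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad platform can prevent skewed delivery by requiring every advertiser's audience to mirror the population. With $d$ sensitive attributes, it may require this on every intersection of at most $k$ of them. We determine the worst-case factor by which this requirement reduces optimal revenue with $n$ advertisers.

For exact parity, fixed $k$, and independent attributes whose values have probability bounded below, the factor is $\Theta(\min\{d,\log n\}^{\lfloor k/2\rfloor})$. We also find the leading constant, which is given by a rate–distortion function. For odd $k$ this needs a further condition, which identically distributed attributes satisfy. With $d\gg\log n$ uniform binary attributes, orders $k=1,2,3,4$ cost asymptotically $2$, $2\ln n$, $4\ln n$ and $2\ln^2 n$.

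Our lower bounds hold for all individually rational mechanisms. Our upper bounds come from a truthful mechanism that also preserves the same fraction of every advertiser's utility. Independence cannot be dropped: with dependent attributes, order one can already cost a factor of $n$.

## 1 Introduction

Competition among advertisers can skew the audience of a job or housing ad even when the ad is targeted neutrally [1, 2]. Celis, Mehrotra and Vishnoi [3] address this by constraining the share of each user type in each advertiser's audience, and adapt Myerson's auction [4] to the constraints. In their experiments, with a small number of types, exact balance costs less than 5% of the revenue.

They prove no worst-case bound on this loss. Among the issues they leave open are the utility lost by advertisers, and intersectionality. Their framework has one constraint for each combination of attribute values, and there are exponentially many combinations.

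A natural compromise is to protect only the intersections of at most $k$ attributes. Order $k=1$ protects women and protects older users, and order $k=2$ also protects older women. We ask for the best revenue guarantee that any auction can offer at order $k$.

To gain intuition, suppose the attributes are independent fair coins. If all intersections are protected, the identity of the winner must be independent of the user's type. When the $n$ advertisers want disjoint audiences of equal size, a factor of $n$ is lost. If only single attributes are protected, the platform can run its auction half of the time. In the other half, it gives the slot away to whoever wins a simulated auction for the *opposite* user, whose attributes are all flipped. Every audience is then balanced, and only a factor of $2$ is lost. Flipping does not correct correlations between attributes, so this argument fails at $k=2$.

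### Our Contributions

Our main result (Theorem 4.1) determines the price of fairness up to a factor $1+o(1)$. It applies to fixed $k$, exact parity, and independent attributes whose values have probability at least a constant $\beta$. The price is

$$\frac{D^r}{r!}\quad\text{for }k=2r,\qquad\qquad \frac1\beta\cdot\frac{D^r}{r!}\quad\text{for }k=2r+1 .$$

For odd $k$, the lower bound assumes that the probability $\beta$ is attained in a growing number of attributes. The quantity $D=\Theta(\min\{d,\log n\})$ measures how much demographic variance can be explained with $\ln n$ nats of information.

Thus the price stays bounded as $d$ grows with $n$ fixed, although there are about $d^k$ constraints per advertiser. Moreover, each odd order costs only a constant factor more than the preceding even order.

Three further results mark the limits of this behavior.

- For such populations with $d\ge\log_2 n$, the price is $n^{o(1)}$ if and only if $k=o(\log n)$ (Theorem 4.2).
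- For such populations and fixed $k$, a relative tolerance $\delta$ caps the price at $O(1/\delta)$ and otherwise changes it by only a constant factor (Theorem 4.3).
- For arbitrarily dependent binary attributes, the worst price is within an additive $1$ of $\min\{n,\sum_{j\le k}\binom dj\}$ (Theorem 4.4).

## 2 Our Model

### 2.1 Preliminaries

A user's type is $x=(x_1,\dots,x_d)$ in a finite set $\Omega=\Omega_1\times\dots\times\Omega_d$, drawn from a known population $\mu$. Expectations and norms are taken under $\mu$ unless stated otherwise. We call $\mu$ **$\beta$-independent** if $\mu=\mu_1\otimes\dots\otimes\mu_d$, each attribute has at least two values, and each value has probability at least $\beta$.

There are $n\ge2$ advertisers and one slot. Given $x$, the advertisers' values are independent and nonnegative, with known distributions of finite mean. A mechanism sees $x$ and the bids, allocates the slot to at most one advertiser, and charges payments. Mechanisms may be randomized, and are truthful and individually rational. Let $q_i(x)$ be the probability that advertiser $i$ wins given type $x$.

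**Notation.** Throughout, $1\le k\le d$, and

$$r=\lfloor k/2\rfloor,\qquad L=\min\{d,\log_2 n\}.$$

### 2.2 Fairness Constraints

A *group of order $k$* is a set $G\subseteq\Omega$ obtained by fixing the values of at most $k$ attributes. A mechanism is **$(k,\delta)$-fair** if, for all advertisers $i$ and all such groups,

$$(1-\delta)\,\mu(G)\,\mathbb E q_i\ \le\ \mathbb E[q_i\mathbf 1_G]\ \le\ (1+\delta)\,\mu(G)\,\mathbb E q_i .$$

It is **$k$-fair** if this holds with $\delta=0$.

### 2.3 Discussion of Fairness Constraints

For $k=d$ these are the $(\ell,u)$-constraints of [3], with bounds $(1\pm\delta)\mu(x)$. For $k<d$ they impose the constraints of [3] for every choice of $k$ attributes at once. This is a relaxation, so all our lower bounds also apply to full intersectional fairness.

Let $\mathcal P_k$ be the span of the indicators of groups of order $k$. We call its elements *polynomials of degree at most $k$*, and write $\mathcal P_k^0$ for those of mean zero. A mechanism is $k$-fair exactly when $\mathbb E[q_ip]=0$ for all $i$ and all $p\in\mathcal P_k^0$.

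### 2.4 Optimization Problem

The *price of fairness* is

$$\mathrm{PoF}_{k,\delta}(n,\mu)=\sup\ \frac{\text{optimal unconstrained revenue}}{\text{optimal }(k,\delta)\text{-fair revenue}},$$

where the supremum is over value distributions with positive optimal revenue. We omit $\delta$ when it is zero.

## 3 Other Related Work

The price of fairness is a standard measure in resource allocation [5]. It has been bounded for assignments with quotas on one attribute [6] and for scarce resources shared among disjoint groups [7]. Diversity constraints in allocation markets are studied in [8, 9], and [10] characterizes decisions that are fully independent of protected attributes. In classification, [11] shows that marginal fairness can hide intersectional unfairness, and [12] bounds one in terms of the other. We know of no earlier bounds on the price of order-$k$ audience constraints.

The closest mathematical work concerns the largest probability that a $k$-wise independent distribution on $d$ bits can give to *one point*. For fixed $k$ and bias, this is $\Theta(d^{-\lfloor k/2\rfloor})$ [13, 14]; see also [15]. From this line of work we take the squared-polynomial certificates, which go back to Rao's bound [16], and the use of quadrature. The paper [13] also proves an odd–even identity for one point, which anticipates our factor $1/\beta$.

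Our problem differs in two ways. Audiences are arbitrary sets, which may be exponentially large. Also, all $n$ audiences must be repaired simultaneously from one supply of users.

Repairing a single distribution by mixing in a correction appears in [17], and is combined with duality and hypercontractivity in [18]. We also use random codebooks from rate–distortion theory [19] and concave envelopes as in [20]. Lemma 6.3 follows the ideas of low-rank regularity [21], moment bounds for chaoses [22] and mean-field approximation [23].

## 4 Theoretical Results

A *split* of attribute $a$ is a finitely supported random distribution $\nu_a$ on $\Omega_a$ with mean $\mu_a$. It is the posterior after a noisy signal about that attribute. Define

$$D(R)=\sup\Big\{\sum_a\mathbb E\,\chi^2(\nu_a\|\mu_a)\ :\ \sum_a\mathbb E\,\mathrm{KL}(\nu_a\|\mu_a)\le R\Big\},\qquad D=D(\ln n),$$

where the supremum is over splits of all the attributes. Mixing splits shows that $D(\cdot)$ is concave.

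For a $\beta$-independent population we have $\chi^2\le1/\beta$ and $\mathrm{KL}\le\chi^2\le\mathrm{KL}/\beta$, the last by Pinsker's inequality. Revealing which of two parts of $\Omega_a$ contains $x_a$ gains $1$ and costs at most $\ln 2$. Hence

$$\lfloor L\rfloor\le D\le \min\{d,\ln n\}/\beta\le L/\beta. \tag{1}$$

**Theorem 4.1 (The price of order-$k$ fairness).** Fix $k\ge1$ and $\beta\in(0,1/2]$. Consider $\beta$-independent populations with $\min\{n,d\}\to\infty$. Then

$$\mathrm{PoF}_k(n,\mu)\le(1+o(1))\,\beta^{2r-k}\,\frac{D^r}{r!}.$$

Equality holds if $k$ is even. It also holds for odd $k$ if the number of attributes having a value of probability exactly $\beta$ tends to infinity.

For uniform binary attributes, $D$ is explicit. A posterior with bias $\rho$ has $\chi^2=\rho^2$ and

$$\mathrm{KL}=\mathcal I(\rho):=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho)=\sum_{l\ge1}\frac{\rho^{2l}}{2l(2l-1)}.$$

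This is convex in $\rho^2$. By Jensen's inequality, $D=d\rho^2$, where $d\,\mathcal I(\rho)=\min\{\ln n,\,d\ln2\}$. We obtain the following asymptotic prices.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $d/\ln n\to\infty$ | $2$ | $2\ln n$ | $4\ln n$ | $2\ln^2n$ | $4\ln^2n$ |
| $n\ge2^d$ | $2$ | $d$ | $2d$ | $d^2/2$ | $d^2$ |

The next theorem allows the order to grow.

**Theorem 4.2 (Growing order).** There is $C=C(\beta)$ such that, for every $\beta$-independent population and $1\le k\le L$,

$$(\beta L/k)^r\le\mathrm{PoF}_k(n,\mu)\le C^k(L/k)^r .$$

In particular, for fixed $\beta$ and $d\ge\log_2n$, the price is $n^{o(1)}$ if and only if $k=o(\log n)$.

**Theorem 4.3 (Approximate fairness).** For every $\beta$-independent population, $k\le L$ and $\delta\in(0,1]$,

$$\mathrm{PoF}_{k,\delta}(n,\mu)=\Theta\big(\min\{L^r,1/\delta\}\big),$$

with constants depending only on $k$ and $\beta$.

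**Theorem 4.4 (Dependent attributes).** Let $N=\sum_{j\le k}\binom dj$. Over all distributions $\mu$ on $\{0,1\}^d$,

$$\min\{n,N\}\le\sup_\mu\mathrm{PoF}_k(n,\mu)\le\min\{n+1,N\}.$$

## 5 Our Mechanism and Hard Instances

### 5.1 Repairing an Auction with Free Impressions

For $p_1,\dots,p_n\in\mathcal P_k^0$, put

$$\gamma_+=\max\{0,p_1,\dots,p_n\},\qquad\gamma_-=\max\{0,-p_1,\dots,-p_n\}.$$

The cost of repairing an auction is controlled by the asymmetry between these two functions.

**Lemma 5.1 (Repair).** Suppose that $M\ge0$ satisfies

$$\mathbb E\gamma_+\le M\,\mathbb E\gamma_-\quad\text{for all }p_1,\dots,p_n\in\mathcal P_k^0. \tag{2}$$

Then every mechanism can be turned into a $k$-fair one that keeps at least a $1/(1+M)$ fraction of its revenue, its welfare and each advertiser's utility. In particular, $\mathrm{PoF}_k\le1+M$.

*Proof.* A *gift rule* is a map $g:\Omega\to\mathbb R_{\ge0}^n$ with $\sum_ig_i\le1$. It defines the linear functional

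$$(p_1,\dots,p_n)\mapsto\sum_i\mathbb E[(q_i+Mg_i)p_i]$$

on $(\mathcal P_k^0)^n$. These functionals form a compact convex set. If the set does not contain zero, some tuple $(p_i)$ makes all of them positive. Choose $g$ with $\sum_ig_ip_i=-\gamma_-$. Then $\mathbb E\gamma_+\ge\sum_i\mathbb E[q_ip_i]>M\,\mathbb E\gamma_-$, contradicting (2).

So some $g$ gives the zero functional. Run the original mechanism with probability $1/(1+M)$. Otherwise, ignore the bids and give the slot to $i$ for free with probability $g_i(x)$. This mechanism is truthful, individually rational and $k$-fair, and has the stated guarantees. ∎

The gift rule has one entry per type. For fixed $k$ it need not be computed in full.

**Proposition 5.2 (Implementation).** Fix $k$ and $\beta$, let $\mu$ be $\beta$-independent, and let $M\ge1$ satisfy (2). Suppose that we can sample from $\mu$ and evaluate the $q_i(x)$ exactly. For $\varepsilon\in(0,1/2)$, an exactly $k$-fair mechanism achieves the fraction $(1-2\varepsilon)/(1+M)$ by solving one linear program with $\mathrm{poly}(n,d,1/\varepsilon)$ variables and constraints per user.

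*Proof.* We hide the user among samples, as in replica constructions [24]. Insert the user's type at a uniformly random position among $s-1$ fresh samples, obtaining $x^1,\dots,x^s$. Put $M'=(1+\varepsilon)M$. Using only this list, seek gift probabilities $g_{il}$ such that

$$\sum_l\big(q_i(x^l)+M'g_{il}\big)p(x^l)=0\quad\text{for all }i\text{ and }p\in\mathcal P_k^0 .$$

If none exist, leave the slot empty. Otherwise proceed as in Lemma 5.1, using $M'$ and the gifts at the user's position. The position is uniform given the list, so the mechanism is exactly $k$-fair.

By the same separation argument, the program is feasible if the empirical means satisfy (2) with $M'$. Normalize $\max_i\|p_i\|_2=1$. By (3) below, $\mathbb E\gamma_-\ge\max_i\|p_i\|_1/2\ge c(k,\beta)>0$. Also $\|p\|_\infty\le\mathrm{poly}(d)\|p\|_2$ on $\mathcal P_k$, and the tuples have dimension $n\cdot\mathrm{poly}(d)$.

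Apply Hoeffding's inequality on a net of tuples. For $s=\mathrm{poly}(n,d,1/\varepsilon)$ and any fixed user, with probability $1-\varepsilon$ all empirical means of $\gamma_\pm$ are within $c\varepsilon/4$ of the true means. This implies feasibility. ∎

### 5.2 Hard Instances from Polynomials

**Lemma 5.3 (Certificates).** Take at most $n$ sets $A_i\subseteq\Omega$. Suppose that $p_i\in\mathcal P_k$ satisfy $\mathbb Ep_i\le\theta$ and $p_i\ge\mathbf 1_{A_i}$ on the support of $\mu$. Then $\mathrm{PoF}_k\ge\mu(\bigcup_iA_i)/\theta$.

*Proof.* Give any remaining advertisers $A_i=\emptyset$ and $p_i=0$. Let the value of $i$ be $\mathbf 1_{A_i}(x)$ plus independent noise uniform on $[\varepsilon,2\varepsilon]$. Offering the slot at price $1$ to an advertiser with $x\in A_i$ earns $\mu(\bigcup_iA_i)$. The revenue of a $k$-fair mechanism is at most its welfare, which is at most

$$\sum_i\mathbb E[q_ip_i]+2\varepsilon=\sum_i\mathbb Eq_i\,\mathbb Ep_i+2\varepsilon\le\theta+2\varepsilon .$$

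Let $\varepsilon\to0$. ∎

These value distributions are independent and strictly regular, as in [3]. The argument bounds welfare and does not use truthfulness. It therefore covers every fair, individually rational equilibrium of any auction format.

## 6 Proofs

Until Section 6.7, $\mu$ is $\beta$-independent. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|F\|_s=(\mathbb E|F|^s)^{1/s}$.

**Coordinates.** For each $a$, choose an orthonormal basis of the mean-zero functions of $x_a$. List all these functions in one vector $\xi=\xi(x)$. For any vector $u$, let $u_a$ be its projection onto the block of attribute $a$. Then

$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top=\mathrm{Id},\qquad|\xi_a|^2\le1/\beta,\qquad|\mathbb E_{\nu}\xi_a|^2=\chi^2(\nu\|\mu_a)$$

for every distribution $\nu$ on $\Omega_a$.

Every polynomial is an orthogonal sum of levels $p^{=j}=T(\xi^j)$, where $\xi^j$ denotes $j$ repeated arguments. The form $T$ is symmetric and *off-diagonal*: it vanishes whenever two arguments lie in the same block. We have $\|p^{=j}\|_2^2=j!\,|T|^2$.

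**Standard tools.** Hypercontractivity [25, Chapter 10] gives, for $p$ of degree at most $j$ and $s\ge2$,

$$\|p\|_s\le(s/\beta)^{j/2}\|p\|_2,\qquad\|p\|_2\le(e/\sqrt\beta)^j\|p\|_1. \tag{3}$$

The first inequality extends to vector-valued $p$ by the triangle inequality in $L^{s/2}$.

Hoeffding's lemma gives $\mathbb Ee^{\langle u,\xi\rangle}\le e^{|u|^2/(2\beta)}$. The tail bound for quadratic forms of subgaussian vectors [26] then gives, for every matrix $B$ and $s\ge1$,

$$\|B\xi\|_s\le C(\beta)\big(|B|+\sqrt s\,\|B\|_{\rm op}\big). \tag{4}$$

A function $I:\Omega\to[n]$ takes at most $\min\{n,|\Omega|\}\le\beta^{-L}$ values. So for any functions $f_1,\dots,f_n$ and $s\ge1$,

$$\|f_I\|_s\le\beta^{-L/s}\max_i\|f_i\|_s. \tag{5}$$

Finally, let $e_j(z)$ be the elementary symmetric polynomials and $S_l=\sum_az_a^l$ the power sums. Newton's identities state that, as formal series,

$$\sum_je_j(z)t^j=\exp\Big(\sum_{l\ge1}(-1)^{l-1}S_l\,t^l/l\Big). \tag{6}$$

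### 6.1 Proof of Theorem 4.1

**Supporting Lemmas.** The upper bound uses four lemmas, proved in Sections 6.2–6.5. The first removes the top level when $k$ is odd.

**Lemma 6.1 (Reduction to even degree).** Let $p_i\in\mathcal P_k^0$ and $\mathbb E\gamma_-\le1$. There are $\tilde p_i\in\mathcal P_{2r}^0$ such that

$$\|p_i\|_2,\ \|\tilde p_i\|_2\le C^k,\qquad\tilde p_i^{=2r}=\beta^{2r-k}p_i^{=2r},\qquad\mathbb E\gamma_+\le\mathbb E\max_i\tilde p_i+C^k,$$

where $C$ depends only on $\beta$. If $k=1$, then $\mathbb E\gamma_+\le1/\beta-1$.

The other three lemmas concern a function $J$ on $\Omega$, viewed as a partition into audiences, and the audience mean

$$Y=\mathbb E[\xi\mid J].$$

In these lemmas $L\to\infty$, and constants depend only on $\beta$ and the fixed exponents.

**Lemma 6.2 (Audience means are short).** If $J$ takes at most $ne^\Delta$ values, with $\Delta\ge0$, then for each fixed $s\ge1$,

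$$\big\||Y|^2\big\|_s\le D+C(1+\Delta+\sqrt D).$$

**Lemma 6.3 (Replacing users by audience means).** Fix $h\ge2$. Let $T_1,\dots,T_n$ be symmetric off-diagonal forms of order $h$ with $|T_i|\le1$, and let $I:\Omega\to[n]$. There is a function $J$ that determines $I$, takes at most $ne^{C\sqrt L\ln L}$ values, and satisfies

$$\mathbb E\,T_I(\xi^h)\le\mathbb E\,T_I(Y^h)+CL^{h/2-1/4}.$$

**Lemma 6.4 (Sharing the supply).** Fix $r\ge1$. Let $p_i\in\mathcal P_{2r+1}^0$ have $\mathbb E\gamma_-\le1$, and write $p_i^{=2r}=T_i(\xi^{2r})$. If $J$ determines $I:\Omega\to[n]$ and $\||Y|^2\|_{2r}=O(L)$, then

$$r!\ \mathbb E\,T_I(Y^{2r})\le\mathbb E|Y|^{2r}+o(L^r).$$

*Proof of the upper bound.* We verify (2). If $\mathbb E\gamma_-=0$, all the $p_i$ vanish, so normalize $\mathbb E\gamma_-=1$. Lemmas 6.1 and 5.1 settle $k=1$. Let $r\ge1$.

By (3) and (5) with $s=L$, the levels of the $\tilde p_i$ below $2r$ contribute $O(L^{r-1/2})$ to $\mathbb E\max_i\tilde p_i$. Let $I(x)$ maximize $p_i^{=2r}(x)=T_i(\xi^{2r})$. Lemma 6.1 gives

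$$\mathbb E\gamma_+\le\beta^{2r-k}\,\mathbb E\,T_I(\xi^{2r})+o(L^r).$$

The norms $|T_i|$ are bounded, so Lemma 6.3 applies after scaling. For the resulting $J$, Lemma 6.2 gives $\||Y|^2\|_{2r}\le D+o(L)$. By Lemmas 6.3 and 6.4,

$$\mathbb E\,T_I(\xi^{2r})\le\frac{\mathbb E|Y|^{2r}}{r!}+o(L^r)\le\frac{D^r}{r!}+o(L^r).$$

Now use (1) and Lemma 5.1. ∎

*Proof of the lower bound.* We assign target audiences using a random codebook. Fix a small $\varepsilon>0$ and an integer $t\ge1$. By concavity, there are splits with

$$\sum_a\mathbb E\,\mathrm{KL}(\nu_a\|\mu_a)\le(1-\varepsilon)\ln n,\qquad D':=\sum_a\mathbb E\,\chi^2(\nu_a\|\mu_a)\ge(1-2\varepsilon)D .$$

If $k$ is odd, reserve $t$ attributes that have a value of probability $\beta$, and set $\nu_a=\mu_a$ on them. This costs at most $t/\beta=o(D)$, so both inequalities can still be met.

Draw the $\nu_a$ independently, and then draw $x_a\sim\nu_a$ independently. The marginal law of $x$ is $\mu$. Put $f_a=\nu_a(x_a)/\mu_a(x_a)-1$ and $\chi_a^2=\chi^2(\nu_a\|\mu_a)$. Under this joint law, $\mathbb E\ln(1+f_a)=\mathbb E\,\mathrm{KL}(\nu_a\|\mu_a)$, and

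$$\mathbb Ef_a=\mathbb E\chi^2_a,\qquad\mathbb Ef_a^2\le\mathbb E\chi^2_a/\beta,\qquad\mathbb E(\chi_a^2)^2\le\mathbb E\chi_a^2/\beta,\qquad\mathbb E\ln^2(1+f_a)\le\mathbb E\chi_a^2 .$$

The last inequality uses $y\ln^2y\le(y-1)^2$. Call $(\nu,x)$ *typical* if

$$\prod_a(1+f_a)\le n^{1-\varepsilon/2},\quad\sum_a\chi_a^2\le(1+\varepsilon)D',\quad\sum_af_a\ge(1-\varepsilon)D',\quad\sum_af_a^2\le D'^{\,3/2}.$$

We have $D'\to\infty$ and $D'\le\ln n/\beta$. By the Chebyshev and Markov inequalities, the pair is typical with probability $1-o(1)$. Let $A_\nu=\{x:(\nu,x)\text{ is typical}\}$.

*Covering the population.* Given $x$, the law of $\nu$ has density $\prod_a(1+f_a)$ with respect to its marginal. So an independently drawn $\nu$ has $x\in A_\nu$ with probability at least $n^{-1+\varepsilon/2}\Pr[\text{typical}\mid x]$. The last factor is at least $1/2$ outside a set of $\mu$-measure $o(1)$. Hence $\lfloor n/t\rfloor$ independent draws cover measure $1-o(1)$ in expectation. Fix draws that do so, and discard those with $A_\nu=\emptyset$.

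*Certificates.* On $A_\nu$, the power sums of $f$ satisfy $|S_l|\le S_2^{l/2}=o(S_1^l)$ for each fixed $l\ge2$. By (6), for large $L$,

$$e_r(f)\ge\kappa:=(1-2\varepsilon)^rD'^{\,r}/r!\quad\text{on }A_\nu .$$

So $p_\nu=e_r(f)^2/\kappa^2$ lies in $\mathcal P_{2r}$ and dominates $\mathbf 1_{A_\nu}$. For fixed $\nu$ and $x\sim\mu$, the $f_a$ are independent and centered, with variances $\chi_a^2$. Therefore

$$\mathbb Ep_\nu=\frac{e_r(\chi_1^2,\dots,\chi_d^2)}{\kappa^2}\le\frac{(1+\varepsilon)^rD'^{\,r}}{r!\,\kappa^2}\le(1+O(\varepsilon))\frac{r!}{D^r}.$$

For even $k$, apply Lemma 5.3 and let $\varepsilon\to0$.

For odd $k$, let $B_1,\dots,B_t$ be the events of probability $\beta$ on the reserved attributes. Use the sets $A_\nu\cap B_l$, of which there are at most $n$, with certificates $p_\nu\mathbf 1_{B_l}\in\mathcal P_{2r+1}$. Their union has measure at least $1-(1-\beta)^t-o(1)$. Each certificate has mean $\beta\,\mathbb Ep_\nu$, since $p_\nu$ ignores the reserved attributes. Apply Lemma 5.3, and then let $\varepsilon\to0$ and $t\to\infty$. ∎

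### 6.2 Proof of Lemma 6.1

Since $p_i$ has mean zero, $\|p_i\|_1\le2\,\mathbb E\gamma_-\le2$, and (3) bounds $\|p_i\|_2$. Also $\gamma_+\le\max_ip_i+\gamma_-$. For even $k$, take $\tilde p_i=p_i$.

For odd $k$, let $b=\beta/(1-\beta)\le1$. Let $\mathsf N$ be the Markov operator that, independently for each attribute $a$, moves value $v$ to $v'$ with probability

$$(1+b)\mu_a(v')-b\,\mathbf 1[v=v'].$$

These numbers are nonnegative because $(1+b)\beta=b$. The operator multiplies level $j$ by $(-b)^j$, and in particular preserves means.

Put $\tilde p_i=p_i+b^{-k}\mathsf Np_i$. Level $k$ cancels, level $2r$ is multiplied by $1+1/b=1/\beta$, and $\|\tilde p_i\|_2\le(1+b^{-k})\|p_i\|_2$. Since $-p_i\le\gamma_-$,

$$p_i\le\tilde p_i+b^{-k}\,\mathsf N\gamma_- .$$

Take the maximum over $i$ and then the expectation. For $k=1$ we have $\tilde p_i=0$, so $\gamma_+\le b^{-1}\mathsf N\gamma_-$, and $b^{-1}=1/\beta-1$. ∎

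### 6.3 Proof of Lemma 6.2

Let $\lambda$ be a supergradient of $D(\cdot)$ at $\ln n$. Monotonicity, $D(0)=0$ and (1) give $0\le\lambda\le1/\beta$. Put

$$F_a(\nu)=\chi^2(\nu\|\mu_a)-\lambda\,\mathrm{KL}(\nu\|\mu_a).$$

Let $c_a\in[0,1/\beta]$ be the supremum of $\mathbb EF_a(\nu_a)$ over splits. By the choice of $\lambda$,

$$\sum_ac_a\le\sup_{R\ge0}\big(D(R)-\lambda R\big)=D-\lambda\ln n .$$

The number $c_a$ is the value of the concave envelope of $F_a$ at $\mu_a$, an interior point of the simplex. A supporting hyperplane there gives a vector $\zeta_a$ in block $a$ with

$$F_a(\nu)\le c_a+\langle\zeta_a,\mathbb E_\nu\xi_a\rangle\quad\text{for all }\nu. \tag{7}$$

We next bound $\zeta_a$. For $y$ in block $a$ with $|y|\le\sqrt\beta$, the function $1+\langle y,\xi_a\rangle$ is the density of a distribution $\nu$ with $\mathbb E_\nu\xi_a=y$ and $F_a(\nu)\ge-|y|^2/\beta$. Taking $y$ opposite to $\zeta_a$ gives

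$$t|\zeta_a|\le c_a+t^2/\beta\quad\text{for }0<t\le\sqrt\beta .$$

Choose $t=\beta\sqrt{c_a}$, or let $t\to0$ if $c_a=0$. Then $|\zeta_a|\le2\sqrt{c_a}/\beta$, so $\zeta=\sum_a\zeta_a$ has $|\zeta|\le2\sqrt D/\beta$.

Let $\pi_J$ be the measure of the user's cell in the partition. The law conditioned on this cell has divergence $\ln(1/\pi_J)$ from $\mu$. As $\mu$ is a product, the divergences of its marginals sum to at most this amount. Summing (7) over these marginals gives

$$|Y|^2\le D+\lambda\big(\ln(1/\pi_J)-\ln n\big)+\langle\zeta,Y\rangle .$$

Counting cells shows that $\Pr[\ln(1/\pi_J)>\ln n+\Delta+t]\le e^{-t}$. Jensen's inequality and (4) give $\|\langle\zeta,Y\rangle\|_s\le\|\langle\zeta,\xi\rangle\|_s\le C\sqrt D$. The lemma follows. ∎

### 6.4 Proof of Lemma 6.3

We show that each form depends essentially on $\sqrt L$ linear statistics of the user, and then record these statistics in $J$.

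**Step 1: projection.** Fix $T=T_i$ and consider the linear map $u\mapsto T(u,\cdot)$, where a dot stands for all the remaining arguments. Let $\Pi$ project onto the span of its input singular vectors with singular value above $L^{-1/4}$, and put $Q=\mathrm{Id}-\Pi$. Since $|T|\le1$,

$$\operatorname{rank}\Pi\le\sqrt L,\qquad|T(Qu,\cdot)|\le L^{-1/4}|u|. \tag{8}$$

By (4), $\|\Pi\xi\|_L\le C\sqrt L$. For $0\le j<h$, let $W_j=T(Q\xi,\xi^j,\cdot)$. We claim that

$$\|W_j\|_L\le CL^{j/2+1/4}. \tag{9}$$

Because $T$ is symmetric and off-diagonal,

$$W_j=\sum_aT\big(Q\xi_a,(\xi-\xi_a)^j,\cdot\big)-j\sum_aT\big(\Pi\xi_a,\xi_a,\xi^{j-1},\cdot\big). \tag{10}$$

The second sum is absent for $j=0$. In it we used $T(Q\xi_a,\xi_a,\cdot)=-T(\Pi\xi_a,\xi_a,\cdot)$.

When the first sum is expanded into blocks, every nonzero term involves $j+1$ distinct attributes. Let $K$ be a uniformly random subset of $[d]$, and write $\xi_K=\sum_{a\in K}\xi_a$. The first sum then equals

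$$2^{j+1}\,\mathbb E_K\,T\big(Q\xi_K,(\xi-\xi_K)^j,\cdot\big).$$

Fix $K$ and condition on $\xi_K$. The expression inside is a vector-valued polynomial of degree $j$ in the other attributes, with $L^2$ norm at most $\sqrt{j!}\,|T(Q\xi_K,\cdot)|$. Apply (3) conditionally, and then (4) with (8). The norm $\|\cdot\|_L$ of the first sum is at most

$$CL^{j/2}\max_K\|T(Q\xi_K,\cdot)\|_L\le CL^{j/2}\big(1+L^{1/2}L^{-1/4}\big).$$

For the second sum, the vectors $\xi_a$ are mutually orthogonal, so

$$\Big|\sum_a\Pi\xi_a\otimes\xi_a\Big|^2=\sum_a|\Pi\xi_a|^2|\xi_a|^2\le\beta^{-2}\operatorname{rank}\Pi .$$

That sum is therefore bounded pointwise by $CL^{1/4}|T(\xi^{j-1},\cdot)|$. By (3), its norm $\|\cdot\|_L$ is at most $CL^{1/4+(j-1)/2}$. This proves (9).

Now telescope:

$$T(\xi^h)-T\big((\Pi\xi)^h\big)=\sum_{j<h}W_j\big((\Pi\xi)^{h-1-j}\big).$$

By (9) and Hölder's inequality, the norm $\|\cdot\|_{L/h}$ of this difference is at most $CL^{h/2-1/4}$. Restore the index $i$ and put $Z=\Pi_I\xi$. By (5),

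$$\mathbb E\big|T_I(\xi^h)-T_I(Z^h)\big|\le CL^{h/2-1/4},\qquad\|Z\|_L\le C\sqrt L. \tag{11}$$

**Step 2: the partition.** Let $J$ record $I$ and whether $|Z|>L$. When $|Z|\le L$, let it also record the floors of the coordinates of $Z$ in a fixed orthonormal basis of the range of $\Pi_I$. Then $J$ takes at most $n(1+(2L+2)^{\sqrt L})$ values, and $\mathbb E[Z\mid J]=\Pi_IY$.

When $|Z|\le L$, we have $|Z-\Pi_IY|^2\le\sqrt L$. The other cells contribute at most

$$\mathbb E\big[|Z|^2\mathbf 1_{|Z|>L}\big]\le\mathbb E|Z|^4/L^2\le C$$

to $\mathbb E|Z-\Pi_IY|^2$. Hence $\|Z-\Pi_IY\|_2\le CL^{1/4}$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\big|T_I(Z^h)-T_I((\Pi_IY)^h)\big|\le h\,\mathbb E\Big[|Z-\Pi_IY|\,(|Z|+|\Pi_IY|)^{h-1}\Big]\le CL^{h/2-1/4}.$$

Finally, telescoping with (8) and applying Lemma 6.2 gives

$$\mathbb E\big|T_I(Y^h)-T_I((\Pi_IY)^h)\big|\le hL^{-1/4}\,\mathbb E|Y|^h\le CL^{h/2-1/4}.$$

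These two bounds and (11) prove the lemma. ∎

### 6.5 Proof of Lemma 6.4

An audience skewed in direction $u$ can be offset by users for whom $\langle u,\xi\rangle$ is close to a zero of a Hermite polynomial. We show that different audiences make nearly uncorrelated demands for such users.

**Technical Lemma.** Let $\mathsf g$ be a standard Gaussian, and let $H_j$ be the monic Hermite polynomials, so that $\mathbb EH_j(\mathsf g)^2=j!$. For a bounded continuous $w:\mathbb R\to\mathbb R$ and a unit vector $u$, put

$$\hat w_j=\mathbb E[w(\mathsf g)H_j(\mathsf g)],\qquad\psi_u=w(\langle u,\xi\rangle),\qquad\tau(u)=\max_a|u_a|.$$

**Lemma 6.5 (Gaussian approximation).** Fix $w$, $r$ and $\beta$. The following limits are uniform in all other data.

1. If $p=\sum_{j=0}^{2r+1}T^{(j)}(\xi^j)$ has $\|p\|_2\le1$, then $\mathbb E[p\,\psi_u]-\sum_j\hat w_jT^{(j)}(u^j)\to0$ as $\tau(u)\to0$.
2. $\operatorname{Cov}(\psi_u,\psi_{u'})\to0$ as $\tau(u)$, $\tau(u')$ and $\langle u,u'\rangle$ tend to zero.

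*Proof.* The variables $z_a=\langle u_a,\xi_a\rangle$ are independent and centered, have total variance $1$, and are bounded by $\tau(u)/\sqrt\beta$. Part 2 follows from the two-dimensional Lindeberg central limit theorem.

For part 1, $S_1=\sum_az_a$ converges in law to $\mathsf g$, and each of its moments stays bounded by (4). So for fixed $m$, the norm

$$\Big\|w(S_1)-\sum_{j\le m}\hat w_jH_j(S_1)/j!\Big\|_2$$

converges to its Gaussian counterpart, which tends to zero as $m\to\infty$.

Next, $S_2\le1/\beta$, $\mathbb ES_2=1$ and $\operatorname{Var}S_2\le\tau(u)^2/\beta$. For each $l\ge3$, $S_l\to0$ uniformly. Setting $S_2=1$ and $S_3=S_4=\dots=0$ in (6) gives $\exp(S_1t-t^2/2)=\sum_jH_j(S_1)t^j/j!$. Hence $\|H_j(S_1)/j!-e_j(z)\|_2\to0$ for each $j$.

Finally, $\mathbb E[\xi_az_a]=u_a$ gives $\mathbb E[p\,e_j(z)]=T^{(j)}(u^j)$, interpreted as zero for $j>2r+1$. Part 1 follows by Cauchy–Schwarz. ∎

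*Proof of Lemma 6.4.* As in Section 6.2, $\|p_i\|_2\le C$.

Let $\sigma$ be the $r$-point Gauss–Hermite quadrature rule [27, Section 3.4]. It is a symmetric probability measure on the zeros of $H_r$, and it agrees with the Gaussian on polynomials of degree at most $2r-1$. Thus $\int H_j\,d\sigma=0$ for $1\le j<2r$, and by symmetry also for $j=2r+1$. The Hermite expansion of $H_r^2$ has leading term $H_{2r}$ and constant term $r!$. Since $\int H_r^2\,d\sigma=0$, we get $\int H_{2r}\,d\sigma=-r!$.

Fix $\eta>0$. Convolve $\sigma$ with a sufficiently narrow continuous bump and divide by the Gaussian density. This gives a continuous, compactly supported $w\ge0$ with

$$\hat w_0=1,\qquad|\hat w_{2r}+r!|\le\eta,\qquad|\hat w_j|\le\eta\ \text{ for the other }1\le j\le2r+1 .$$

Below, $C$ does not depend on $\eta$, and $o(1)$ is taken with $\eta$ fixed.

Call a cell of $J$ *good* if $|Y|^2\ge L^{3/4}$, and on good cells put $U=Y/|Y|$. Since $|Y_a|\le\beta^{-1/2}$, we have $\tau(U)\le CL^{-3/8}$.

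Put $\Lambda=\|w\|_\infty/\eta$ and $\gamma=\min\{\gamma_-,\Lambda\}$. Then $-p_i\le\gamma+p_i^2/\Lambda$ pointwise. Fix a good cell, with $I=i$ and $U=u$. Taking expectations over a fresh user, Lemma 6.5 gives

$$\begin{aligned}r!\,T_i(u^{2r})&\le-\mathbb E[p_i\psi_u]+C\eta+o(1)\\&\le\mathbb E[\gamma\psi_u]+C\eta+o(1)\\&\le1+\operatorname{Cov}(\gamma,\psi_u)+C\eta+o(1).\end{aligned} \tag{12}$$

The last step uses $\mathbb E\gamma\le1$ and $\mathbb E\psi_u=1+o(1)$.

It remains to show that the covariance is small for most cells. Define a random element $V$ of $L^2(\mu)$ as the centered version of $\psi_U$ on good cells, and zero on the others. Let $(Y',U',V')$ come from an independent copy of $J$. Cauchy–Schwarz gives

$$\mathbb E\langle\gamma,V\rangle^2=\big\langle\gamma\otimes\gamma,\ \mathbb E[V\otimes V]\big\rangle\le\|\gamma\|_2^2\,\big(\mathbb E\langle V,V'\rangle^2\big)^{1/2}. \tag{13}$$

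By Jensen's inequality, $\mathbb EYY^\top\preceq\mathbb E\xi\xi^\top=\mathrm{Id}$. Hence

$$\mathbb E\langle Y,Y'\rangle^2=\operatorname{tr}\big[(\mathbb EYY^\top)^2\big]\le\mathbb E|Y|^2\le CL .$$

It follows that $\mathbb E[\langle U,U'\rangle^2\,\mathbf 1_{\text{both good}}]\le CL^{-1/2}$. Since $w$ is bounded, part 2 of Lemma 6.5 gives $\mathbb E\langle V,V'\rangle^2=o(1)$. As $\|\gamma\|_2\le\Lambda$, inequality (13) yields $\mathbb E\langle\gamma,V\rangle^2=o(1)$.

Multiply (12) by $|Y|^{2r}$ and average over good cells. By Cauchy–Schwarz, the covariance term contributes at most $(\mathbb E|Y|^{4r})^{1/2}\,o(1)=o(L^r)$. The remaining cells contribute $O(L^{3r/4})$ to $\mathbb E\,T_I(Y^{2r})$. Therefore

$$r!\ \mathbb E\,T_I(Y^{2r})\le\mathbb E|Y|^{2r}+C\eta L^r+o(L^r).$$

Since $\eta$ was arbitrary, the lemma follows. ∎

### 6.6 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Normalize $\mathbb E\gamma_-=1$ and apply Lemma 6.1. Then (3) and (5) with $s=2L/k\ge2$ give

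$$\mathbb E\max_i|\tilde p_i|\le\beta^{-k/2}\Big(\frac{2L}{k\beta}\Big)^rC^k .$$

Lemma 5.1 yields the upper bound.

The lower bound is trivial for $r=0$. Otherwise let $t=\lfloor L\rfloor$, and divide each of $\Omega_1,\dots,\Omega_t$ into two nonempty parts. This partitions $\Omega$ into $2^t\le n$ cells. For the cell $A=\{x:x_a\in B_a\text{ for all }a\le t\}$, put

$$f_a=\frac{\mathbf 1_{B_a}(x_a)-\mu_a(B_a)}{1-\mu_a(B_a)},\qquad p_A=\binom tr^{-2}e_r(f_1,\dots,f_t)^2 .$$

The $f_a$ are independent and centered, equal $1$ on $A$, and satisfy $|f_a|\le1/\beta$ and $\mathbb Ef_a^2\le1/\beta$. So $p_A\ge\mathbf 1_A$, and

$$\mathbb Ep_A\le\beta^{-r}\binom tr^{-1}\le\Big(\frac k{\beta L}\Big)^r.$$

Lemma 5.3 yields the lower bound.

For the last assertion, $L=\log_2n$. If $k=o(L)$, the upper bound is $e^{o(L)}$. If $k\ge\varepsilon L$ along a subsequence, use monotonicity in $k$ and the lower bound at order $\lfloor\min\{\varepsilon,\beta/2\}L\rfloor$. This gives a price of $e^{\Omega(L)}$. ∎

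*Proof of Theorem 4.3.* The bound $O(L^r)$ follows from Theorem 4.2. For the bound $O(1/\delta)$, run any mechanism with probability $\delta\beta^k$. Otherwise give the slot to $i$ for free with probability $\mathbb Eq_i$. This preserves $\mathbb Eq_i$. The new coverage of $G$ differs from $\mu(G)\,\mathbb Eq_i$ by at most $\delta\beta^k\,\mathbb Eq_i\le\delta\mu(G)\,\mathbb Eq_i$, so the mechanism is $(k,\delta)$-fair.

For the lower bound, use the preceding instance. Each $p_A$ is an average of functions that depend on at most $k$ attributes and are bounded by $\beta^{-k}$. Every $(k,\delta)$-fair mechanism therefore satisfies

$$\mathbb E[q_ip_A]\le\big(\mathbb Ep_A+\delta\beta^{-k}\big)\,\mathbb Eq_i .$$

The proof of Lemma 5.3 now bounds the fair revenue by $O(L^{-r}+\delta)$, while the unconstrained revenue is at least $1$. ∎

### 6.7 Proof of Theorem 4.4

We verify (2) with $M=n$ and with $M=N-1$. First, since each $p_i$ has mean zero,

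$$\mathbb E\gamma_+\le\sum_i\mathbb E\max\{p_i,0\}=\sum_i\mathbb E\max\{-p_i,0\}\le n\,\mathbb E\gamma_- .$$

Next, consider the distributions $\sigma$ on $\{0,1\}^d$ under which every element of $\mathcal P_k^0$ has mean zero. They form a polytope containing $\mu$, defined by nonnegativity and $N$ linear equations. Each vertex $\sigma$ is therefore supported on at most $N$ points. For each $x$ in its support and each $i$,

$$\sigma(x)p_i(x)=-\sum_{y\ne x}\sigma(y)p_i(y)\le\sum_{y\ne x}\sigma(y)\gamma_-(y).$$

The right side is nonnegative, so it also bounds $\sigma(x)\gamma_+(x)$. Summing over the support gives $\mathbb E_\sigma\gamma_+\le(N-1)\,\mathbb E_\sigma\gamma_-$. The same inequality holds for $\mu$, which is a convex combination of vertices. Lemma 5.1 gives the upper bound.

For the lower bound, let $\mu$ be uniform on $\min\{n,N\}$ points of Hamming weight at most $k$. Evaluating the monomials $\prod_{a\in S}x_a$ with $|S|\le k$ on all points of weight at most $k$ gives a triangular matrix with unit diagonal. Hence the indicator of each support point agrees with an element of $\mathcal P_k$ on the support. Apply Lemma 5.3 to these singletons, with $\theta=1/\min\{n,N\}$. ∎

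## 7 Limitations and Future Work

Our bounds are worst-case over valuations. The hard instances have advertisers with sharply different target audiences, so they are consistent with the small losses measured in [3]. As in [3], fairness is required in expectation.

Theorem 4.1 is asymptotic, and we do not quantify its error term. For odd $k$, the leading constant remains open when only a few attributes attain the smallest probability. The exponent of $n$ when $k=\Theta(\log n)$ is also open. Proposition 5.2 attains the worst-case guarantee up to a factor $1-2\varepsilon$, but it does not compute the optimal fair auction for a given instance.

Real attributes are correlated. Theorems 4.1 and 4.4 show that dependence can raise the price from polylogarithmic to linear in $n$. It would be useful to find a measurable property of the population that interpolates between the two.

## 8 Conclusion

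For exact parity of fixed order $k$ on $\beta$-independent attributes, the worst-case price of fairness is $\Theta(\min\{d,\log n\}^{\lfloor k/2\rfloor})$. Under the conditions of Theorem 4.1, its leading constant is given by a rate–distortion function. The guarantee is achieved by running the unconstrained auction part of the time and balancing the audiences with free impressions. No other individually rational auction format improves on it asymptotically.
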